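# Limits of rapid feedback control of open channel flow with small inertia

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We find the best decay rate that one linear time-invariant feedback can guarantee on a linearized Saint-Venant channel whose inertia parameter is only known to lie in $[0,\varepsilon]$. The value $0$ gives the Hayami model. As $\varepsilon\to0$ with the other parameters fixed, the optimal rate is asymptotic to $\log(1/\varepsilon)/(2\varepsilon)$ for static feedback from the weir level and the flow profile, provided the weir constant ranges over a nontrivial interval. For dynamic feedback from the weir level alone it is asymptotic to $\big(3\pi\log^2(1/\varepsilon)/(64\varepsilon)\big)^{2/3}$, whether or not the weir constant is known.

## 2 Introduction

Canal controllers are often designed on reduced models, which need less data than the Saint-Venant equations. The Hayami model is obtained by dropping the inertia of the water. This is harmless for slow maneuvers, but a controller that acts fast enough must feel what was dropped. In this report we determine how fast that is.

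Huo and Malek [1] stabilize the Hayami model with a backstepping law which feeds back the level at the downstream weir and a weighted integral of the flow. Their decay rate is limited by the choice of target system, it is proved for the reduced model only, and the law needs the whole flow profile. We ask how far the rate can be raised if it must also hold for the linearized Saint-Venant equations, and how much is lost by measuring only at the weir, as in distant downstream control [2].

For exactly known models, very fast stabilization is available. Backstepping gives any rate for 1-D parabolic equations [3], and finite-time stabilization is known for the heat equation [4, 5] and for linear $2\times2$ hyperbolic systems [6]. Robustness of hyperbolic designs to small delays and small diffusion is studied in [7, 8]. The closest limitations we know are the optimal gain margins of Khargonekar and Tannenbaum [9] and the delay margin bounds of Middleton and Miller [10], which concern a fixed finite set of unstable poles. Here the number of poles to be moved grows with the rate, and the perturbation changes the type of the equation. To our knowledge the optimal rate has not been determined in this setting.

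We borrow from [9] the idea that a real uncertain parameter forces a closed-loop transfer function to omit values. Theorems of Picard–Schottky type are used for simultaneous stabilization in [11], and interpolation at unstable poles for plants with delay is treated in [12].

We first state the model and the two theorems. We then design a controller for each theorem and analyze its stability. Finally, we prove that no controller in either class is asymptotically faster. Two technical lemmas are proved in the Appendix.

## 3 Problem formulation

### 3.1 The physical model

Consider a rectangular channel of length $L$ and width $B_0$, in uniform flow with depth $Y_0$ and velocity $V_0$. The linearized Saint-Venant equations [2] for the deviations $q$ of the flow and $z$ of the level are
$$B_0z_t+q_x=0,\qquad \frac{D_0}{gY_0}\big(q_t+2V_0q_x-V_0^2B_0z_x\big)+D_0B_0z_x+q-C_0B_0z=0,$$
where $C_0$ and $D_0$ are the Hayami celerity and diffusivity. Scale $x$ by $L$, $t$ by $L^2/D_0$ and $q$ by $B_0D_0/L$. With the boundary conditions of [1] we obtain
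$$z_t+q_x=0,\qquad \nu^2(q_t+2Vq_x-V^2z_x)+z_x+q-2az=0,\tag{1}$$
$$q(0,t)=U(t),\qquad q(1,t)=bX(t),\qquad X(t):=z(1,t).\tag{2}$$
Here $U$ is the control, $b$ is the scaled weir constant, and
$$a=\frac{C_0L}{2D_0},\qquad V=\frac{V_0L}{D_0},\qquad \nu=\frac{D_0}{L\sqrt{gY_0}}.$$
The Froude number is $\nu V$. For $\nu=0$, (1) gives the Hayami equation $q_t=q_{xx}-2aq_x$.

We fix $a,V\ge0$ and $0<b_1\le b_2$, and consider the family of channels
$$\mathcal F_\varepsilon=\{(\nu,b):\ 0\le\nu\le\varepsilon,\ b_1\le b\le b_2\}.$$
Throughout, $\varepsilon$ is small and
$$\Lambda=\log(1/\varepsilon),\qquad \tau=\frac{\varepsilon}{1+\varepsilon V}.$$
Thus $\tau$ is the time a gravity wave takes to reach the weir when $\nu=\varepsilon$.

### 3.2 The feedback laws

A *profile law* has the form used in [1],
$$U(t)=-\gamma X(t)-\int_0^1k(y)\,q(1-y,t)\,dy,\tag{3}$$
with real $\gamma$ and real $k\in L^2(0,1)$. A *weir law* is a compensator $\hat U=-(n/d)\hat X$ of any order, where $n,d$ are real polynomials with $\deg n\le\deg d$. No bound is imposed on the gains.

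A law *has rate* $\mu$ on a channel if the closed loop has no eigenvalue with $\operatorname{Re}s>-\mu$. This is necessary for decay like $e^{-\mu t}$, and for the laws we construct it is also sufficient (Section 5.3). Let $\mu_{\rm prof}(\varepsilon)$ and $\mu_{\rm weir}(\varepsilon)$ be the suprema of the rates that a single law of each kind has on all of $\mathcal F_\varepsilon$.

**Theorem 1.** *If $b_1<b_2$, then as $\varepsilon\to0$,*
$$\mu_{\rm prof}(\varepsilon)=(1+o(1))\,\frac{\Lambda}{2\varepsilon}.$$

**Theorem 2.** *If $b_1\le b_2$, then as $\varepsilon\to0$,*
$$\mu_{\rm weir}(\varepsilon)=\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big)\Big(\frac{3\pi\Lambda^2}{64\,\varepsilon}\Big)^{2/3}.$$
*The same formula holds if $\nu$ is restricted to $[\theta\varepsilon,\varepsilon]$, for any fixed $\theta\in(0,1)$.*

Theorem 1 says that the best long-run reduction of the error per wave travel time is a factor $\varepsilon^{1/2+o(1)}$. Theorem 2 shows that no linear time-invariant observer driven by the weir level can recover this rate.

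Below, $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $a,V,b_1,b_2,\theta$, unless we say otherwise.

### 3.3 The characteristic function

Put $y=1-x$. A solution of (1) proportional to $e^{st}$ satisfies
$$q_y=sz,\qquad z_y=\beta q-2\alpha z,\qquad \alpha=\frac{a+\nu^2Vs}{1-\nu^2V^2},\qquad \beta=\frac{1+\nu^2s}{1-\nu^2V^2}.\tag{4}$$
Let $\zeta^2=\alpha^2+\beta s$ and $r_\pm=-\alpha\pm\zeta$. The solution with $(q,z)=(b,1)$ at the weir has
$$q(y)=\frac{(s-br_-)e^{r_+y}-(s-br_+)e^{r_-y}}{2\zeta}.$$
Its inflow is the entire function
$$\Delta(s)=e^{-\alpha}\Big(b\cosh\zeta+(s+b\alpha)\frac{\sinh\zeta}{\zeta}\Big).\tag{5}$$
The closed-loop eigenvalues under a weir law are the zeros of $d\Delta+n$. Under a profile law they are the zeros of the entire function
$$\chi(s)=\gamma+\frac{(s-br_-)\Phi(r_+)-(s-br_+)\Phi(r_-)}{2\zeta},\qquad \Phi(r)=e^r+\int_0^1k(y)e^{ry}dy.\tag{6}$$

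Using principal roots, and either boundary value on the negative axis, set
$$w=\frac{\sqrt{1+\nu^2s}}{\sqrt s},\qquad \xi=sw,\qquad \psi_\nu=\xi-\nu s=\frac1{w+\nu}.$$

**Lemma 1.** *Let $\varepsilon^{-1/2}\le\mu\le\Lambda/\varepsilon$, $\operatorname{Re}s\ge-\mu$ and $|s|\ge s_0$, where $s_0$ is a large constant. Uniformly on $\mathcal F_\varepsilon$ we have $|w|\asymp|s|^{-1/2}+\nu$ and $\operatorname{Re}w\ge0$. With a suitable sign of $\zeta$:*

(a) *each of $\zeta$, $r_+$, $-r_-$ equals $\xi(1+O(w))$;*

(b) $\pm r_\pm=\psi_\nu+\nu s/(1\pm\nu V)+O(1)$;

(c) $\operatorname{Re}\psi_\nu\ge\operatorname{Re}\psi_\varepsilon-4\varepsilon\mu$;

(d) $\operatorname{Re}(\pm r_\pm)\ge-C$, *and* $\operatorname{Re}(\pm r_\pm)\ge c/|w|$ *if* $|s|\ge2\mu$.

For weir laws we shift the variable to $p=s+\mu$. Call $\mu$ *admissible* if $\sqrt\mu/\pi-\frac14$ is an integer and $\frac1{10}\le\varepsilon\mu^{3/2}/\Lambda^2\le1$. Let $\mathcal G$ be the half-plane $\operatorname{Re}p\ge0$ with the sector $\{0<|p|<3\mu,\ |\arg p|<\pi/6\}$ removed. Write $\Delta_*$ for $\Delta$ at $(\nu,b)=(\varepsilon,b_1)$.

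**Lemma 2.** *Let $\mu$ be admissible. Uniformly on $\mathcal G$ and $\mathcal F_\varepsilon$, we have $|s|\asymp|p|+\mu$, $\operatorname{dist}(\zeta,\frac{i\pi}2\mathbb Z)\ge\frac1{20}$, $|\Delta|\asymp|e^{r_+}/w|$, and*
$$\frac{\partial\zeta}{\partial(\nu^2)}=\frac{s}{2w}(1+O(w)),\qquad \frac{\partial\log\Delta}{\partial(\nu^2)}=\frac s{2w}(\coth\zeta+O(w)),\qquad \frac{\partial\log\Delta}{\partial b}=O(w).\tag{7}$$
*The zeros $p_j$ of $\Delta_*$ in $\operatorname{Re}p\ge0$ lie in the removed sector. Counted with multiplicity, they satisfy*
$$\Sigma:=\sum_jp_j=\frac2{3\pi}\mu^{3/2}+O(\mu).$$

The $p_j$ are the poles that a weir law must move. We combine them with the travel time by defining
$$B(p)=\prod_j\frac{p-p_j}{p+\bar p_j},\qquad E(p)=\frac{e^{\tau p}}{B(p)},\qquad R=\sqrt{2\Sigma/\tau},\qquad \kappa=2\tau R.$$
Then $\kappa\asymp\Lambda$, $R\asymp\Lambda/\varepsilon$, and
$$\kappa^2=\frac{16}{3\pi}\,\varepsilon\mu^{3/2}\big(1+O(\mu^{-1/2})\big).\tag{8}$$
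The zeros are symmetric under conjugation. Hence for $|p|\ge R/2$ we have $-\log B=2\Sigma/p+O(\Sigma\mu^2/R^3)$, and therefore
$$E(p)=(1+o(1))\exp\Big(\frac\kappa2\Big(\frac pR+\frac Rp\Big)\Big).\tag{9}$$
Consecutive admissible values of $\mu$ change $\kappa$ by $o(1)$. By (8), Theorem 2 amounts to showing that the largest attainable $\kappa$ is $\Lambda/2+O(\log\Lambda)$.

## 4 Controller design

### 4.1 The profile law

Fix $\theta\in(0,1)$ and put $A=\theta/(2\varepsilon)$. With $f(y)=I_0(A\sqrt{1-y^2})$, where $I_0$ is the modified Bessel function, choose
$$\gamma=A\sinh A,\qquad k(y)=A^2\int_y^1f-f'(y)\ \ge0.\tag{10}$$
Averaging $e^{(A,0,r)\cdot\mathbf n}$ over the unit sphere gives the classical identity
$$\int_0^1f(y)\cosh(ry)\,dy=\frac{\sinh\sqrt{r^2+A^2}}{\sqrt{r^2+A^2}}.$$
Multiplying by $r^2+A^2$ and integrating by parts, we find
$$P(r^2):=\sqrt{r^2+A^2}\,\sinh\sqrt{r^2+A^2}=\gamma+\frac r2\big(\Phi(r)-\Phi(-r)\big).\tag{11}$$
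We also have
$$\Phi(0)=I_0(A)+AI_1(A)\le C\gamma\varepsilon^{1/2},\qquad \Phi'(0)=P'(0)\le C\gamma\varepsilon.\tag{12}$$

For $a=b=\nu=0$ this law shifts the whole spectrum by $A^2$, as the Bessel backstepping kernels of [3] do. We keep $A$ just below $1/(2\varepsilon)$, the value at which $A^2+s+\varepsilon^2s^2$ is a perfect square.

### 4.2 The weir law

Choose an admissible $\mu$ with $\kappa=\Lambda/2-7\log\Lambda+O(1)$. Introduce the band-pass filter
$$W(p)=\Big[\Big(1+\frac p{\Lambda^2R}\Big)\Big(1+\frac R{\Lambda^2p}\Big)\Big]^{-\lceil\Lambda\rceil}.$$
On $\operatorname{Re}p\ge0$ we have $|W|\le1$, and $|W|\le\varepsilon$ unless $R/(3\Lambda^2)<|p|<3\Lambda^2R$.

The only finite poles of $E/W$ are $0$ and the $p_j$. Write $E/W=H_++H_-$, where $H_+$ is entire and $H_-$ is rational and vanishes at infinity. By (9), $|E/W|\le Ce^\kappa$ on the annulus $\big||p|/R-1\big|\le1/\kappa$. Cauchy's formula then bounds $H_+$ on $|p|\le R$, and $H_-$ on $|p|\ge R$, by $C\kappa e^\kappa$.

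Define
$$S=WH_+/E,\qquad T=WH_-/E=1-S.$$
These are holomorphic on $\operatorname{Re}p\ge0$. Since $|B|\le1$ there,
$$|S|\le \frac{C|W|}{\varepsilon^{1/2}\Lambda^6}\quad(|p|\le R),\qquad |T|\le\frac{C|We^{-\tau p}|}{\varepsilon^{1/2}\Lambda^6}\quad(|p|\ge R).\tag{13}$$
The compensator will be a rational approximation of $n_0/d_0$, where
$$d_0=S/B,\qquad n_0=T\Delta_*/B.$$
Both functions are holomorphic on $\operatorname{Re}p\ge0$.

## 5 Stability analysis

### 5.1 The profile law

We show that (10) has rate $\mu=\theta^2\Lambda/(2\varepsilon)$ on $\mathcal F_\varepsilon$. Substituting (11) in (6) gives
$$\chi=mP(r_+^2)+(1-m)\gamma+\rho,\tag{14}$$
where
$$m=\frac{s-br_-}{\zeta r_+}=\frac{1+O(w)}{1+\nu^2s},\qquad \rho=\frac{s\big(\Phi(-r_+)-\Phi(r_-)\big)+b\big(r_+\Phi(r_-)-r_-\Phi(-r_+)\big)}{2\zeta}.$$

Write $s=u+i\omega$ with $u\ge-\mu$, and let $h=h_1+ih_2=\sqrt{A^2+\xi^2}$ with $h_1\ge0$. Since $\xi^2=s+\nu^2s^2$ and $\theta<1$,
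$$(h_1^2-A^2)\Big(1+\frac{h_2^2}{A^2}\Big)=\operatorname{Re}\xi^2+\frac{(\operatorname{Im}\xi^2)^2}{4A^2}\ge u+c\,\varepsilon^2\omega^2.\tag{15}$$
In particular $h_1\ge\sqrt{A^2-\mu}=A-\theta\Lambda/2+o(1)$. So the entire function $P(\xi^2)$ satisfies
$$|P(\xi^2)|\ge c\gamma\varepsilon^{\theta/2}\qquad(\operatorname{Re}s\ge-\mu).\tag{16}$$
For $s_0\le|s|\le C\varepsilon^{-2}$ we have $\xi w=O(1)$. Lemma 1(a) then gives $r_+^2=\xi^2+O(\xi)$, and hence
$$\sqrt{A^2+r_+^2}=h+O(\xi/A).\tag{17}$$

*Low frequencies.* Let $s$ lie on the boundary of $\Omega=\{\operatorname{Re}s\ge-\mu,\ |s|\le\Lambda\varepsilon^{-3/2}\}$. Then $|s|\ge\mu$, $\alpha=O(1)$ and $m=1+O(\Lambda\varepsilon^{1/2})$. The segment from $r_-$ to $-r_+$ has length $2|\alpha|$. Since $k\ge0$, Lemma 1(d) shows that on this segment
$$|\Phi|\le C\Phi(0),\qquad |\Phi'|\le C\Phi'(0),\qquad |\Phi'|\le C\Phi(0)|s|^{-1/2}\ \text{ if }|s|\ge2\mu.$$
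By (12), it follows that $\rho=O(\gamma\Lambda\varepsilon^{1/2})$.

Here $\xi/A=o(1)$, so (14), (16) and (17) give $\chi=(1+o(1))P(\xi^2)$ on $\partial\Omega$. By Rouché's theorem, $\chi$ has no zero in $\Omega$.

*High frequencies.* Let $\operatorname{Re}s\ge-\mu$ and $|s|\ge\Lambda\varepsilon^{-3/2}$. We claim that
$$\operatorname{Re}\sqrt{A^2+r_+^2}\ge A+c\Lambda^2.\tag{18}$$
Since $\varepsilon\psi_\varepsilon\to\frac12$ as $\varepsilon^2|s|\to\infty$, there is $C_1$ such that $\operatorname{Re}\psi_\varepsilon\ge(1+\theta)/(4\varepsilon)$ for $|s|\ge C_1\varepsilon^{-2}$. For such $s$, the left side of (18) is at least $\operatorname{Re}r_+\ge\operatorname{Re}\psi_\varepsilon-C\Lambda$ by Lemma 1(b,c), which suffices.

For $|s|\le C_1\varepsilon^{-2}$, the right side of (15) is at least $c\varepsilon^2|s|^2-\mu\ge c\Lambda^2/\varepsilon$, and $|h|\le CA$. Thus $h_1\ge A+c\Lambda^2$, and (17) proves the claim.

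By (18), $|r_+|^2\le2|A^2+r_+^2|$. The first term of (14) therefore has modulus at least $c|w|^{-1}e^{A+c\Lambda^2}$. The other two are $O(|w|^{-1}Ae^A)$. Hence $|\chi|\ge c$, and the law has rate $\mu$.

### 5.2 The weir law

For any channel in $\mathcal F_\varepsilon$,
$$d_0\Delta+n_0=\frac{\Delta_*}B\Big[1+S\Big(\frac\Delta{\Delta_*}-1\Big)\Big]=\frac\Delta B\Big[1-T+T\frac{\Delta_*}\Delta\Big].\tag{19}$$

*Low frequencies.* The boundary of the right half-disc $|p|\le3\Lambda^2R$ lies in $\mathcal G$. There, integrating (7) gives
$$|\Delta/\Delta_*-1|\le C\big(\varepsilon^2|s|^{3/2}+|s|^{-1/2}\big)=o(1).$$
For $|p|\ge R/(3\Lambda^2)$ this is at most $C\varepsilon^{1/2}\Lambda^{9/2}$. For smaller $|p|$ we have $|W|\le\varepsilon$. In both cases (13) gives $S(\Delta/\Delta_*-1)=o(1)$. This function is holomorphic in the half-disc because $B$ divides $S$, so it is $o(1)$ throughout. Thus (19) has no zero there.

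*High frequencies.* For $|p|\ge3\Lambda^2R$, Lemma 2 and Lemma 1(b,c,d) give $|\Delta|\ge c$ and $|\Delta_*/\Delta|\le C|e^{\tau p}|$, where we use $\varepsilon\mu=o(1)$. By (13), the last bracket in (19) is $1+O(\varepsilon^{1/2})$.

*Reduction to finite order.* By these estimates and the compactness of $\mathcal F_\varepsilon$, there is $c_\varepsilon>0$ such that
$$|d_0\Delta+n_0|\ge c_\varepsilon(1+|\Delta|)\tag{20}$$
on $\operatorname{Re}p\ge0$ for every channel. For fixed $\varepsilon$ the function $\Delta_*e^{-\tau p}$ is bounded there, so $d_0\to1$ and $n_0\to0$ at infinity.

Both functions are real on the real axis. They are therefore uniform limits, on the half-plane, of real polynomials in $(p-1)/(p+1)$. Sufficiently close approximations preserve (20) with $c_\varepsilon/2$. Their quotient is proper, and in lowest terms it is a weir law with rate $\mu$ on $\mathcal F_\varepsilon$.

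### 5.3 Decay of solutions

Both designs leave no eigenvalue in the closed half-plane $\operatorname{Re}s\ge-\mu$. For $\nu=0$ the closed loop is an analytic semigroup with compact resolvent, so its spectrum determines its growth.

For fixed $\nu>0$, the fundamental matrix of (4) is bounded on vertical strips. The function $\chi$, respectively $\Delta+n/d$, is bounded away from zero for large $|s|$ in the half-plane. Variation of constants then bounds the resolvent uniformly on $\operatorname{Re}s\ge-\mu$. By the Gearhart–Prüss theorem [13], a Hilbert space semigroup with this property is $O(e^{-\mu t})$.

In both cases the $L^2$ norm of the state is $O(e^{-\mu t})$, with a constant depending on the channel and the law.

## 6 Limits on the decay rate

We use two classical results.

* **Phragmén–Lindelöf.** If $f$ is holomorphic with $|f|\le1$ on $\operatorname{Re}s>\sigma$, and $e^{\tau s}f(s)$ is bounded as $s\to+\infty$ along the real axis, then $|f(s)|\le e^{-\tau(\operatorname{Re}s-\sigma)}$.
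* **Schottky.** If $f$ is holomorphic on a disc and omits $0$ and $1$, then on the concentric disc of half the radius, $|f|$ is bounded in terms of any bound for $|f|$ at the center.

### 6.1 Profile laws

Suppose a profile law has rate $\mu$ for $\nu=\varepsilon$ and all $b\in[b_1,b_2]$, with $b_1<b_2$. We bound $N=\mu\tau$. Lowering $\mu$ if needed, it suffices to treat $2\le N\le\Lambda$.

The function $\chi=\chi_b$ is affine in $b$. Hence $\chi_{b_2}/\chi_{b_1}$ omits $(-\infty,0]$ on $\operatorname{Re}s>-\mu$. Its principal logarithm $G$ satisfies $|\operatorname{Im}G|<\pi$, and so
$$|G'(s)|\le C/(\operatorname{Re}s+\mu).\tag{21}$$
On $\operatorname{Re}s\ge1/\tau$ we compare it with
$$G_0=\log\frac{s-b_2r_-}{s-b_1r_-}=(b_2-b_1)s^{-1/2}+O(\varepsilon),\tag{22}$$
where the estimate follows from Lemma 1(a).

As $s\to+\infty$ with the law and $\varepsilon$ fixed, $\Phi(r_+)\sim e^{r_+}$ and $r_+-\tau s$ stays bounded. The terms of (6) not containing $\Phi(r_+)$ also stay bounded. Therefore $e^{\tau s}(G-G_0)$ is bounded along the real axis.

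Since $|\operatorname{Im}(G-G_0)|<2\pi$, the function $\tanh((G-G_0)/8)$ has modulus less than one. Phragmén–Lindelöf gives
$$|G-G_0|\le Ce^{-\tau\operatorname{Re}s}\qquad(\operatorname{Re}s\ge2/\tau),$$
with $C$ independent of the law. Integrating (21) horizontally then gives $|G|\le CN$ on $\operatorname{Re}s\ge-\mu+1/\tau$.

Let $\varphi(s)=\tau e^{\tau s}(1+s/\mu)^{-2}$ and integrate over the line $\operatorname{Re}s=2/\tau$. Closing the contour to the right shows that $\int(G-G_0)\varphi\,ds=0$. Moving it to $\operatorname{Re}s=-\mu+1/\tau$ shows that $|\int G\varphi\,ds|\le CN^3e^{-N}$. On the other hand, (22) and Laplace inversion give
$$\frac1{2\pi i}\int G_0\varphi\,ds=(b_2-b_1)\,\tau\int_0^\tau\frac{\mu^2te^{-\mu t}}{\sqrt{\pi(\tau-t)}}\,dt+O(N\varepsilon),$$
which has modulus at least $c\,\varepsilon^{1/2}$.

Hence $N\le\Lambda/2+3\log\Lambda+C$. Together with Section 5.1, in which $\theta<1$ was arbitrary, this proves Theorem 1. ∎

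### 6.2 Weir laws

Suppose a weir law has a rate greater than an admissible $\mu$, for $b=b_1$ and all $\nu\in[\theta\varepsilon,\varepsilon]$. We show that $\kappa\le\Lambda/2+C\log\Lambda$.

For this law define
$$S=\frac{d\Delta_*}{d\Delta_*+n},\qquad T=1-S,\qquad J(p)=|S(p)|+1+\varepsilon^{-2}|p|^{-3/2}.$$
Then $S$ and $S/B$ are holomorphic on $\operatorname{Re}p\ge0$. Since $n/d$ is proper, $e^{\tau p}T(p)$ is bounded as $p\to+\infty$. Stability of the other channels gives
$$1-S\Big(1-\frac\Delta{\Delta_*}\Big)=\frac{d\Delta+n}{d\Delta_*+n}\ne0.\tag{23}$$

*Step 1: a Harnack inequality for $J$.* Put $t=\varepsilon^2-\nu^2$, and evaluate $w$ at the parameter $\varepsilon$. Let $p\in\mathcal G$ and $0<t\le c_1\min(\varepsilon^2,|w/s|)$, with $c_1$ small. Between the parameters $\nu$ and $\varepsilon$, $w$ changes by a factor $1+O(c_1)$ and $\zeta$ changes by $O(c_1)$. By Lemma 2, the derivative of $\log\Delta$ in (7) is then constant up to a factor close to one. Hence
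$$|1-\Delta/\Delta_*|\asymp t\,|s/w|.\tag{24}$$

Let $\mathcal G'$ consist of the points $p_0$ with $\operatorname{Re}p_0>0$ and either $|p_0|\ge6\mu$ or $|\arg p_0|\ge\pi/3$. For such $p_0$, the disc $|p-p_0|\le\frac12\operatorname{Re}p_0$ lies in $\mathcal G$, and $|s/w|$ varies on it by a bounded factor. Also
$$\varepsilon^{-2}|w/s|\le C\big(1+\varepsilon^{-2}|p|^{-3/2}\big).$$
By (24), we can therefore choose two values of $t$ for which the functions $g_1,g_2$ given by $(1-\Delta/\Delta_*)^{-1}$ satisfy
$$|g_1|\asymp|g_2|\asymp|g_2-g_1|\asymp J(p_0)$$
on the disc.

By (23), $(S-g_1)/(g_2-g_1)$ omits $0$ and $1$, and it is $O(1)$ at $p_0$. Schottky's theorem gives $J(p)\le CJ(p_0)$ for $|p-p_0|\le\frac14\operatorname{Re}p_0$. Chaining such discs along a path in $\mathcal G'$ from $p_0$ to $p$, we obtain
$$J(p)\le Ce^{C\ell}J(p_0),\qquad \ell=\int\frac{|dp|}{\operatorname{Re}p}.\tag{25}$$
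The circular arc from $|p|$ to $p$ has $\ell\le\log(2|p|/\operatorname{Re}p)$.

*Step 2: a bound at $p=R$.* Let $M$ be the supremum of $J$ on $[R,\infty)$, which is finite. By (25), $|T(p)|\le CM|2p/R|^C$ on $\operatorname{Re}p\ge R/2$. Phragmén–Lindelöf improves this to
$$|T(p)|\le CM\,|2p/R|^C\,e^{-\tau(\operatorname{Re}p-R/2)}.\tag{26}$$
Since $\tau R=\kappa/2\to\infty$, the right side is at most $M/2$ on $[R,\infty)$. Thus $M\le M/2+2+\varepsilon^{-2}R^{-3/2}$, and so
$$J(R)\le M\le C\varepsilon^{-1/2}.$$

*Step 3: a contour integral.* Let $\Gamma$ be the curve
$$p=\frac R\kappa\min(1,v^2)+iRv,\qquad v\in\mathbb R.$$
All $p_j$ lie to its right. On $\Gamma\setminus\{0\}$ we have $|\arg p|\ge\pi/3$, so $|p-p_j|\ge|p|/2$. Consequently
$$\log|E|\le\tau\operatorname{Re}p+\sum_j\frac{2\operatorname{Re}p\,\operatorname{Re}p_j}{|p-p_j|^2}\le\frac12+\frac{8\Sigma}{\kappa R}=\frac52.$$

Join $R$ to a point $p\in\Gamma\setminus\{0\}$ by following the circle of radius $R$ to the ray of argument $\pm\pi/3$, then that ray, then the circle of radius $|p|$. This path lies in $\mathcal G'$ and has $\ell\le C+\log\kappa+3\big|\log|v|\big|$. Thus
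$$|T(p)|\le C\varepsilon^{-1/2}\kappa^{C}\max(|v|,1/|v|)^{C_2}\qquad\text{on }\Gamma.$$
After enlarging the constant $C_2$, (25) and (26) also show that $TE$ grows at most like $|p|^{C_2}$ to the right of $\Gamma$.

Fix an integer $K>C_2+1$ and put $\phi(p)=(3+p/R+R/p)^{-K}$. On $\operatorname{Re}p\ge0$ it satisfies $|\phi|\le C\min(|p|/R,R/|p|)^K$. Let $I$ be the sum of the residues of $E\phi/p$ at the $p_j$. Since $SE$ is holomorphic, $TE\phi/p$ has the same residues. Integrating the latter over $\Gamma$ gives
$$|I|\le C\varepsilon^{-1/2}\kappa^C.$$

We can also compute $I$ by integrating $E\phi/p$ around the right half-disc of radius $R$. The diameter contributes $O(1)$, because $|E|=1$ there. By (9),
$$I=\frac{1+o(1)}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{e^{\kappa\cos\vartheta}}{(3+2\cos\vartheta)^K}\,d\vartheta+O(1),$$
so $|I|\ge ce^\kappa/\sqrt\kappa$.

Comparing the two bounds gives $\kappa\le\Lambda/2+C\log\Lambda$. Together with Section 5.2 and (8), this proves Theorem 2. ∎

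This argument used only that $n$ and $d$ are holomorphic on $\operatorname{Re}s\ge-\mu$ and that $n/d$ is bounded as $s\to+\infty$. The limit therefore also applies to infinite-dimensional compensators with these properties, including ones built from delays or PDE observers.

## 7 Conclusions

Every family $\mathcal F_\varepsilon$ contains the Hayami model, so on that model both kinds of law reach any decay rate. Inertia sets a finite ceiling. With an uncertain weir constant, a law of the form proposed in [1] can be raised to a rate of about $\Lambda/(2\varepsilon)$ and no further. With the weir level as the only measurement, the ceiling drops to about $(3\pi\Lambda^2/(64\varepsilon))^{2/3}$. Knowing the weir constant exactly, and the inertia parameter to any fixed relative accuracy, does not change this leading term.

The results concern the linearized equations and the asymptotic rate. We have not constrained the gains or the transient water level. The design of Section 4.1 also works when $b_1=b_2$, but we do not know whether it is then optimal among profile laws.

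## 8 Appendix

**Proof of Lemma 1.** Since $\nu^2\mu=o(1)$, we have $\operatorname{Re}(1+\nu^2s)\ge\frac12$, which gives the size of $w$. For $\operatorname{Im}s\ge0$ we have $0\le\arg(1+\nu^2s)\le\arg s$ and $\operatorname{Im}\xi^2\ge0$. By symmetry, in all cases $|\arg w|\le\frac12|\arg s|$ and $\operatorname{Re}\xi\ge0$. In particular $\operatorname{Re}\psi_\nu\ge0$ and $\nu|\psi_\nu|\le1$.

Direct calculation gives
$$(1-\nu^2V^2)^2\zeta^2=\xi^2+a^2+\nu^2V(2a-V)s.\tag{27}$$
Since $|\xi w|\asymp1+\nu^2|s|$, it follows that
$$(1-\nu^2V^2)\zeta=\xi+O(w),\qquad \alpha=O(\xi w).\tag{28}$$
This proves (a). Substituting $\xi=\psi_\nu+\nu s$ and the formula for $\alpha$ proves (b).

For (c), note that $\partial_\nu\psi_\nu=-1/(w(w+\nu))$. We have $\operatorname{Re}(w(w+\nu))\ge\operatorname{Re}(1/s)\ge-\mu/|s|^2$ and $|w(w+\nu)|\ge|w|^2\ge1/(2|s|)$. Hence $\operatorname{Re}\partial_\nu\psi_\nu\le4\mu$, and we integrate in $\nu$.

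The first part of (d) follows from (b), using $\operatorname{Re}\psi_\nu\ge0$ when $\operatorname{Re}s\ge0$, and $\operatorname{Re}\xi\ge0$ with $\nu^2\mu=o(1)$ otherwise. If $|s|\ge2\mu$, then $|\arg w|\le\pi/3$, so $\operatorname{Re}\psi_\nu\ge c/|w|\ge c\varepsilon^{-1/4}$. The remaining terms in (b) have real part at least $-C\Lambda$, which proves the second part. ∎

**Proof of Lemma 2.** On $\mathcal G$ we have $|s|\ge\mu/2$, so $|s|\asymp|p|+\mu$ and $w=o(1)$. For $|p|\ge3\mu$, Lemma 1(d) shows that $\operatorname{Re}\zeta$ is large. For $s_0\le|s|\le5\mu$, (28) and $\varepsilon^2\mu^{3/2}=o(1)$ give
$$\zeta=\sqrt s+O(|s|^{-1/2})+o(1).\tag{29}$$

Suppose that $|\sqrt s-il\pi/2|<\frac1{10}$ for an integer $l$, and put $p'=\mu-l^2\pi^2/4$. Admissibility gives $|p'|\ge\frac\pi4(\sqrt\mu+|l|\pi/2)$, while
$$|p-p'|\le\tfrac15(\sqrt\mu+|l|\pi/2)<\tfrac12|p'|.$$
So either $\operatorname{Re}p<0$ or $p$ lies in the removed sector. With (29), this proves the distance bound on $\mathcal G$. Since $\operatorname{Re}\zeta\ge-C$, it follows that $|\sinh\zeta|\asymp|\cosh\zeta|\asymp|e^\zeta|$ there.

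Let a dot denote $\partial/\partial(\nu^2)$. Differentiating (27) gives $\dot\zeta=\frac s{2w}(1+O(w))$, while $\dot\alpha=O(s)=O(w\dot\zeta)$. From (5) we then obtain
$$\Delta=\frac{se^{-\alpha}}\zeta\big(\sinh\zeta+O(we^\zeta)\big),\qquad \dot\Delta=\frac{se^{-\alpha}}\zeta\,\frac s{2w}\big(\cosh\zeta+O(we^\zeta)\big),\qquad \partial_b\Delta=O(e^{r_+}).$$
These give the size of $\Delta$ on $\mathcal G$, and (7). In particular $\Delta$ has no zeros on $\mathcal G$.

The first formula holds throughout the range of Lemma 1. By (29), we can thus compare $\Delta_*$ with $e^{-a}\sqrt s\sinh\sqrt s$ on the circles $|s|=(l+\frac12)^2\pi^2\le5\mu$, for $l$ at least some constant $l_0$. Rouché's theorem gives $l_0+1$ zeros inside the first circle and exactly one in each following annulus.

Each of the latter zeros is real by symmetry, and negative because $\Delta_*>0$ for $s>0$. It therefore equals $-l^2\pi^2+O(l)$. Summing over the zeros with $\operatorname{Re}s\ge-\mu$,
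$$\Sigma=\sum_{0\le l\le\sqrt\mu/\pi}(\mu-l^2\pi^2)+O(\mu)=\frac2{3\pi}\mu^{3/2}+O(\mu).\qquad∎$$

## References

[1] M. Huo and S. Malek, "Backstepping feedback control of open channel flow," arXiv:1410.8147, 2014.

[2] X. Litrico and V. Fromion, *Modeling and Control of Hydrosystems*. Springer, 2009.

[3] A. Smyshlyaev and M. Krstic, "Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

[5] S. Xiang, "Quantitative rapid and finite time stabilization of the heat equation," arXiv:2010.04696, 2020.

[6] J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin, "Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.*, vol. 51, 2013.

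[7] J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[8] G. Bastin, J.-M. Coron, and A. Hayat, "Diffusion and robustness of boundary feedback stabilization of hyperbolic systems," arXiv:2212.04879, 2022.

[9] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[11] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[12] C. Foias, H. Özbay, and A. Tannenbaum, *Robust Control of Infinite Dimensional Systems*. Springer, 1996.

[13] J. Prüss, "On the spectrum of $C_0$-semigroups," *Trans. Amer. Math. Soc.*, vol. 284, 1984.
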